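# Valuing a Data Distribution Without Learning It: Sharp Worst-Case Limits for Bounded Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A data vendor releases a free preview so that a buyer can compare its distribution with a competitor's. This is sustainable only if comparing takes fewer samples than learning the distribution. We determine how large that saving can be when value is the negated distance to a known reference in a bounded integral probability metric (IPM). Previews are i.i.d., both tasks are measured in the worst case, and their accuracies are matched up to a constant factor.

For comparisons up to an additive margin, the largest saving at preview size $m$ is a factor $\Theta(\log^3 m)$. If the buyer also tolerates a fixed multiplicative factor $A>1$ in distance, it is $\exp\big((2+o(1))\sqrt{\log A\log m}\big)$. Each result consists of a bound for every bounded IPM, valid even for Huber vendors, and an explicit metric, depending on $m$, that attains it. Thus the factor $\log m$ known for total variation is not the limit, and any fixed slack permits a superpolylogarithmic saving, but no fixed slack permits a polynomial one.

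## 1 Introduction

*Data distribution valuation*, introduced by Xu et al. [20], asks a buyer to decide from small previews which vendor's distribution is worth purchasing. They define the value of $P$ as its negated maximum mean discrepancy (MMD) to a reference $P^*$, and show that previews of size $m$ resolve differences in value of order $m^{-1/2}$.

The same preview also determines $P$ to within order $m^{-1/2}$ in MMD. By the buyer's own criterion, a preview that justifies the purchase is already a substitute for it. This is a statistical form of Arrow's information paradox [3].

Another valuation might do better. The analysis in [20] relies on the triangle inequality and on linearity under Huber contamination, and every IPM has both properties. For total variation, estimating a distance is known to save a logarithmic factor over learning [10, 17]. So *how much smaller than a substitute dataset can a useful preview be, if the market may choose any bounded IPM?*

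There are three challenges. *(i)* A general IPM is not a sum over coordinates, so the usual reduction to approximating one scalar function is unavailable. *(ii)* Its complexity may be spread over logarithmically many scales, so a sharp argument cannot lose a constant per scale. *(iii)* The familiar metrics are not extremal. We address these as follows.

***(a) Random perturbations.*** We perturb the reference by a Poisson collection of small jumps. Random signs and convexity then replace coordinate structure.

***(b) Moment matching at all scales at once.*** We move variance from the smallest jumps to the largest through a chain of scales, hiding every link from the buyer simultaneously.

***(c) Slowly varying norms.*** We construct valuations that are nearly Euclidean at each scale but far from Euclidean overall, together with estimators for them.

Our contributions, all for worst-case errors and i.i.d. previews, are:

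- For additive comparisons, the largest saving over bounded IPMs is $\Theta(\log^3m)$ (Theorem 1).
- With a fixed multiplicative slack $A>1$, it is $\exp((2+o(1))\sqrt{\log A\log m})$, including the constant $2$ (Theorem 2).
- If the learning error is of order $M^{-\gamma}$ at sample size $M$, with $0<\gamma<1/2$, the saving is $O(\log m)$ for every fixed slack (Proposition 1).

## 2 Related Work

**With a specific metric.** For total variation, optimal distance estimation with $m$ samples performs like the plug-in with $m\log m$ samples [10, 17]. Canonne et al. [9] study the dependence on the tolerance. Liang [14] shows that, for Hölder-type IPMs, the errors of distance estimation and learning differ by at most a factor of order $\log m/\log\log m$. Niles-Weed and Rigollet [15] prove a lower bound of order $(m\log m)^{-1/\mathrm{dim}}$ for Wasserstein distances in high dimension. For MMD the parametric rate is optimal [16].

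**With a general class of tests.** Blais et al. [5] give VC-type lower bounds for testing function classes. Aiyer et al. [1] study when generative models can be evaluated in an IPM from finite samples. Bun et al. [7] bound identity testing in an IPM through Rademacher complexity. There the buyer only has to recognize an exactly correct distribution, and quadratic savings occur.

**Previews in data markets.** Ananthakrishnan et al. [2] study free samples as signals of quality, and Wang et al. [18] limit disclosure through local privacy. We ask how much an ordinary preview must disclose.

**Techniques.** Moment-matched priors and unbiased estimation of smoothed functionals come from [13, 8], with Poisson versions in [19, 10]. Our profile $H$ below is a Poisson analogue of the type 2 constant of a normed space [12]. The norms $\Phi_s$ in App. A.4 are classical interpolation norms, used in distribution testing in [4]. Our additions are the chain of scales and the two extremal constructions.

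## 3 Model, Problem Statement and IPM

Let $\mathcal F$ be a countable class of measurable functions on a space $\mathcal X$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\sup_{f\in\mathcal F}|\int f\,d\mu|$. The IPM $\|P-P'\|$ is *bounded* if
$$0<K:=\sup_{x,y}\|\delta_x-\delta_y\|<\infty .$$
Every norm on $\mathbb R^d$ defines a bounded IPM on $d\ge2$ points, by duality. The value of $P$ is $\Upsilon(P)=-\|P-P^*\|$.

**Huber model.** If $P=(1-\varepsilon)P^*+\varepsilon Q$, then $\Upsilon(P)=-\varepsilon\|Q-P^*\|$, as in [20]. Our impossibility results use only finitely supported distributions with $\varepsilon=1/2$. Our policies work for arbitrary vendors.

**Comparison.** A policy knows $P^*$, receives independent i.i.d. previews of size $m$ from two vendors, and names one vendor. For $A\ge1$, it is *$(A,\Delta)$-correct* if, in either order of presentation, it names $P$ with probability at least $2/3$ whenever
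$$\|P'-P^*\|>A\|P-P^*\|+\Delta .$$
Let $\mathcal V_A(m)$ be the infimum of the $\Delta\geq 0$ for which every $P^*$ admits such a policy. The case $A=1$ is the decision margin of [20].

**Learning.** Let $\widehat P_M$ be the empirical distribution of $\lfloor M\rfloor$ samples, and put
$$\mathcal E(M)=\sup_P\mathbb E\|\widehat P_M-P\| .$$
This is nonincreasing in $M$. The plug-in policy and Markov's inequality give $\mathcal V_A(m)\le\mathcal V_1(m)\le12\,\mathcal E(m)$.

**Problem statement.** For an accuracy constant $C$, determine the *largest saving*
$$S_{A,C}(m)=\sup_{\text{bounded IPMs}}\ \frac1m\min\{M\in\mathbb N:\ \mathcal E(M)\le C\,\mathcal V_A(m)\}.$$

Logarithms are natural. Elsewhere, $c$ and $C$ denote positive constants that may change between occurrences. They are universal unless a dependence is indicated.

## 4 The Largest Saving of Valuation over Learning

| Valuation | Saving | Source |
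|---|---|---|
| MMD with a bounded kernel | constant | [16, 20] |
| Total variation on a finite domain | up to order $\log m$ | [10, 17] |
| $W_1$ on $[0,1]^{\mathrm{dim}}$, $\mathrm{dim}\ge3$ | $O(\log m)$ | [15] |
| Best bounded IPM, $A=1$ | $\Theta(\log^3m)$ | Theorem 1 |
| Best bounded IPM, fixed $A>1$ | $\exp((2+o(1))\sqrt{\log A\log m})$ | Theorem 2 |

*Table 1: Worst-case savings, with accuracies matched up to a constant factor.*

### 4.1 Comparison with an Additive Margin

**Theorem 1.**

(a) For every bounded IPM, every $m\ge3$ and every $1\le M\le m\log^3m$,
$$\mathcal E(M)\le C\sqrt{\frac{m\log^3m}{M}}\ \mathcal V_1(m).$$

(b) For every sufficiently large $m$, there is an IPM on $O(\sqrt m)$ points such that, for every $M\ge m$, every estimator of $P$ from $M$ samples has worst-case expected error at least
$$c\sqrt{\frac{m\log^3m}{M}}\ \mathcal V_1(m).$$

*(Proof in App. A.3.)* Suppose previews of size $m$ support comparisons at margin $\Delta$ for all references. By (a), $m\log^3m$ samples reproduce any vendor's distribution to within $O(\Delta)$, and the preview itself does so to within $O(\Delta\log^{3/2}m)$. By (b), neither statement can be improved, even with a better learner than the empirical distribution.

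In the proof, one factor $\log m$ comes from moment matching, as for total variation. The other two arise because a norm can spread its departure from Euclidean behavior over about $\log m$ scales. This gains a factor $\log m$ in error, hence $\log^2m$ in sample size.

### 4.2 Comparison with a Multiplicative Slack

A buyer may be content with a vendor whose distance is within, say, one percent of the better one. This changes the answer.

**Theorem 2.** Fix $A>1$.

(a) For every bounded IPM and every $m\ge3$,
$$\mathcal E\Big(m\exp\big(2\sqrt{\log A\log m}+C_A\log^{1/4}m\big)\Big)\le C_A\,\mathcal V_A(m).$$

(b) For every $\eta\in(0,1)$ and $m\ge m_0(A,\eta)$, there is an IPM on at most $m$ points such that, for every $M\ge m$, every estimator of $P$ from $M$ samples has worst-case expected error at least
$$\exp\big((1-\eta)\sqrt{\log A\log m}\big)\sqrt{m/M}\ \mathcal V_A(m).$$

*(Proof in App. A.4.)* The two theorems and the monotonicity of $\mathcal E$ solve the problem of Sec. 3.

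**Corollary 1.** Fix $A\ge1$ and a sufficiently large $C$, depending on $A$. As $m\to\infty$,
$$S_{A,C}(m)=\begin{cases}\Theta(\log^3m),&A=1,\\[2pt] \exp\big((2+o(1))\sqrt{\log A\log m}\big),&A>1.\end{cases}$$

### 4.3 Metrics with Power-Law Learning Curves

**Proposition 1.** Suppose a bounded IPM satisfies $c_1M^{-\gamma}\le\mathcal E(M)\le c_2M^{-\gamma}$ for all $M\ge1$, where $c_1>0$ and $0<\gamma<1/2$. Then, for each fixed $A\ge1$ and all large $m$,
$$\mathcal V_A(m)\ge c'(m\log m)^{-\gamma},$$
where $c'>0$ depends only on $A,\gamma,c_1,c_2$.

*(Proof in App. A.5.)* For $W_1$ this recovers the lower bound of [15]. It also explains why the larger savings do not appear for such metrics.

## 5 Discussion

We have found the largest worst-case saving that a bounded IPM can offer a market based on i.i.d. previews. Three limitations remain. A particular reference may be easier than the worst one. The extremal metrics are designed for the purpose and depend on $m$. Their policies also use $P^*$, although the impossibility results automatically extend to buyers who know less about it.

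Within this model, a polynomial saving is impossible at any fixed slack. A market that needs one must restrict the distributions, leave the class of bounded IPMs, or replace raw previews by another protocol.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.

[2] N. Ananthakrishnan, A. Fallah, M. I. Jordan. Signaling in data markets via free samples. arXiv:2602.16919, 2026.

[3] K. J. Arrow. Economic welfare and the allocation of resources for invention. In *The Rate and Direction of Inventive Activity*, 1962.

[4] E. Blais, C. Canonne, T. Gur. Distribution testing lower bounds via reductions from communication complexity. *ACM Trans. Comput. Theory*, 2019.

[5] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.

[6] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

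[7] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

[8] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[9] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[10] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[11] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[14] T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.

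[15] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

[16] I. Tolstikhin, B. Sriperumbudur, B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*, 2016.

[17] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[18] H. Wang, H. Yang, Y. Ma. Value before disclosure: data valuation under local differential privacy. arXiv:2612.20504, 2026.

[19] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[20] X. Xu, S. Wang, C.-S. Foo, B. K. H. Low, G. Fanti. Data distribution valuation. arXiv:2410.04386, 2024.

## A Proofs and Derivations

### A.1 Standard Tools

We use the following facts.

- **Poisson Poincaré inequality [11].** For independent $X_i\sim\mathrm{Poi}(\lambda_i)$, we have $\operatorname{Var}g(X)\le\sum_i\lambda_i\mathbb E(\nabla_ig)^2$, where $\nabla_ig$ is the change in $g$ when $X_i$ increases by one.
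- **Bernstein's polynomial inequality [6].** If $\deg q\le L$, then $|q'(t)|\le L\max_{[a,b]}|q|/\sqrt{(t-a)(b-t)}$ on $(a,b)$.
- **Random signs [12].** Let $\sigma_i$ be independent uniform signs. The quantity $\mathbb E\|\sum\sigma_ia_iv_i\|$ is convex in $a$ and nondecreasing in each $|a_i|$. Inserting such signs into a sum of independent centered vectors changes its expected norm by at most a factor $2$. Also $\mathbb E|\sum_{i\le n}\sigma_i|\ge\sqrt{n/2}$.
- **Poisson distance.** $\mathrm{TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le|\sqrt\mu-\sqrt{\mu'}|$.

### A.2 Useful Lemmas for Sec. 4

**Lemma 1 (two vendors).** Let a discrete random variable $\mathcal R$ determine $P^*$. Let $P^+,P^-$ be random distributions that are independent given $\mathcal R$, with previews $D^+,D^-$. Suppose
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(D^+|\mathcal R),\mathrm{Law}(D^-|\mathcal R)\big)\le0.05$$
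and $\Pr(\|P^+-P^*\|>A\|P^--P^*\|+\Delta)\ge0.9$. Then $\mathcal V_A(m)\ge\Delta$.

*Proof.* Present the vendors in random order. Given $\mathcal R$, the total variation between the two orders is at most twice that between the previews. Hence any policy names $P^-$ with probability at most $0.55$. An $(A,\Delta)$-correct policy would do so with probability at least $0.6$. ∎

Apply this with $P^*=P^-=(\delta_x+\delta_y)/2$ and $P^+=P^*+(\delta_x-\delta_y)/(40\sqrt m)$. Pinsker's inequality verifies the hypothesis, so
$$K\le40\sqrt m\,\mathcal V_A(m).\tag{1}$$

**Jump measures.** Fix $x_0\in\mathcal X$ and put $\phi(x)=\delta_x-\delta_{x_0}$. A *jump measure* $\nu$ is a finitely supported nonnegative measure on $(\mathbb R\setminus\{0\})\times\mathcal X$. We call $|t|$ the *size* of the jump $(t,x)$, and call $\nu$ *symmetric* if it is invariant under $t\mapsto-t$. With independent $n_{t,x}\sim\mathrm{Poi}(\nu(t,x))$, define
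$$Z_\nu=\sum_{t,x}\big(n_{t,x}-\nu(t,x)\big)\,t\,\phi(x),\qquad N(\nu)=\mathbb E\|Z_\nu\|.$$
For a signed jump measure $\eta$, write $\eta^\pm$ for its positive and negative parts, $\operatorname{mass}(\eta)=\int d|\eta|$, and $v(\eta)=\int t^2\,d|\eta|$. For real $j>0$, define the nondecreasing profile
$$H(j)=\sup\{N(\nu):\ \nu\text{ symmetric},\ v(\nu)\le1,\ \text{all sizes}\ge j^{-1/2}\}.$$

**Lemma 2.**

(a) $N(\nu)\le N(\nu+\nu')\le N(\nu)+N(\nu')$.

(b) $\operatorname{Var}\|Z_\nu\|\le K^2v(\nu)$.

(c) If $v(\nu)\le a^2$ and all sizes are at least $a/\sqrt j$, then $N(\nu)\le2aH(j)$. For symmetric $\nu$, the factor $2$ can be dropped.

(d) $H(j)\le2K\sqrt j$, and $\mathcal E(M)\le8H(M)/\sqrt M$ for $M\ge1$.

*Proof.* For (a), $Z_{\nu+\nu'}$ is a sum of independent centered copies of $Z_\nu$ and $Z_{\nu'}$. Use Jensen's inequality and the triangle inequality. Part (b) is the Poincaré inequality.

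The symmetric case of (c) is rescaling. In general, with $\check\nu$ the reflection of $\nu$, part (a) gives $N(\nu)\le2N(\nu/2)\le2N((\nu+\check\nu)/2)$.

The first claim in (d) follows from $N(\nu)\le2K\int|t|\,d\nu$. For the second, let $M$ be an integer and fix $x_1,\dots,x_M$. Let $\nu$ put mass $1/2$ on each $(\pm M^{-1/2},x_i)$. Then $Z_\nu=M^{-1/2}\sum S_i\phi(x_i)$, with independent symmetric $S_i$ satisfying $\mathbb E|S_i|\ge1/e$. Jensen's inequality gives $\mathbb E\|\sum\sigma_i\phi(x_i)\|\le e\sqrt M H(M)$. Symmetrization yields $\mathcal E(M)\le2eH(M)/\sqrt M$. Rounding a real $M$ costs at most $\sqrt2$. ∎

**Parameters.** In Lemmas 3–5, $k$ is a real number above a large universal constant, and
$$L=\lceil12\log k\rceil,\qquad m\le k/L,\qquad\kappa=10^{-4},\qquad0<\varepsilon\le10^{-2},\qquad b=\frac{L^2}{32k}.$$
For $z\ge\varepsilon^2/(16k)$, set $w=Lz/\varepsilon$ and
$$\beta=\max(w,b),\qquad\alpha=w^2/\beta,\qquad I(z)=[-\alpha,\beta],\qquad p(z)=\frac{2w^2}{b}=\frac{64kz^2}{\varepsilon^2}.$$
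The intervals $I(z)$ increase with $z$, and
$$2z\le\alpha\le\beta,\qquad\alpha\le p(z)/2,\qquad\frac{\beta^2}{p(z)+\beta}\le b.\tag{2}$$

A signed measure on $\mathbb R$ is *balanced* if its moments of orders $1,\dots,L$ vanish. A signed jump measure is balanced if this holds at each $x$. Let $e_y=(\delta_y+\delta_{-y})/(2y^2)$, so that $v(e_y)=1$.

**Lemma 3 (changing the jump size).** For $0<y\le z$, there is a finitely supported signed measure $J_{y,z}$ on $I(z)\setminus(-z,z)$ such that $v(J_{y,z})\le8\varepsilon$ and $e_y-e_z-J_{y,z}$ is balanced.

*Proof.* Let $g(t)=a_1t+t^2q(t)$ be a polynomial of degree at most $L$ with $|g(t)|\le t^2$ on $I(z)\setminus(-z,z)$. Put $Q=\max_{I(z)}|q|$. By Bernstein's inequality and (2),
$$|q'|\le2LQ/\sqrt{\alpha\beta}=2\varepsilon Q/z\quad\text{on }[-z,z].$$
From $|g(z)-g(-z)|\le2z^2$ we get $|a_1|\le z(1+2\varepsilon Q)$. Hence $|q|\le2+2\varepsilon Q$ on $I(z)\setminus(-z,z)$, and $|q|\le2+4\varepsilon Q$ on $(-z,z)$. Thus $Q\le4$, and
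$$\Big|\int g\,d(e_y-e_z)\Big|=\tfrac12|q(y)+q(-y)-q(z)-q(-z)|\le8\varepsilon.$$

So this functional has norm at most $8\varepsilon$ on the finite-dimensional space of functions $g(t)/t^2$, equipped with the supremum norm on $I(z)\setminus(-z,z)$. By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported signed measure of total variation at most $8\varepsilon$. Divide that measure by $t^2$. ∎

**Lemma 4 (hiding balanced changes).** Let $\eta_1,\dots,\eta_T$ be balanced, with $\eta_s$ supported on $I(z_s)\times\mathcal X$. Let $\xi$ be a jump measure and put $\nu_\pm=\xi+\sum_s\eta_s^\pm$. Suppose
$$v(\nu_+)\le\frac{3\kappa^2}{k},\quad\int|t|\,d\nu_+\le3\kappa,\quad\sum_sp(z_s)\operatorname{mass}(\eta_s)\le\kappa,\quad\sum_s\operatorname{mass}(\eta_s)\le6k.\tag{3}$$
Then
$$N(\nu_+)\le A\,N(\nu_-)+\mathcal V_A(m)+40AK\sqrt{v(\nu_+)}.$$

*Proof.* By balance, $v:=v(\nu_\pm)$ and $\Gamma:=\sum_{t,x}\nu_\pm(t,x)\,t\,\delta_x$ do not depend on the sign. We may assume $v>0$.

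*Step 1: the reference.* For each $(s,x)$, let $c_{s,x}=|\eta_s|(\mathbb R\times\{x\})$ and draw $\mathrm{Poi}(c_{s,x})$ *slots* of type $(s,x)$. Independently, draw *visible* jumps with Poisson intensity $\xi$. Let $\mathcal R$ record the slots and the visible jumps. Put
$$W=\sum_{\text{visible}}t\,\delta_x-\Gamma,\qquad P^*=\sum_{\text{slots}}p(z_s)\delta_x+2|W|+r\,\delta_{x_0},$$
where $r$ makes the total mass one. By (3), $\mathbb E(1-r)\le13\kappa$, so $\Pr(r<1/2)\le26\kappa$. If $r<1/2$, redefine the reference and both vendors to be $\delta_{x_0}$.

*Step 2: the vendors.* For each sign, each slot independently draws $t$ from
$$\pi^\pm_{s,x}=\big[\eta_s^\pm(\cdot,x)+\eta_s^\mp(\mathbb R\times\{x\})\,\delta_0\big]/c_{s,x}.$$
These two probability laws have the same first $L$ moments. Let $\tau^\pm$ be the total mass of $W+\sum_{\text{slots}}t\delta_x$, and put
$$Z^\pm=W+\sum_{\text{slots}}t\,\delta_x-\tau^\pm\delta_{x_0},\qquad P^\pm=P^*+Z^\pm.$$
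By Poisson marking, $Z^\pm$ has the law of $Z_{\nu_\pm}$, and $\tau^\pm$ is centered with variance $v$. If $|\tau^\pm|>1/4$, which has probability at most $16v$, redefine $P^\pm=P^*$.

Otherwise $P^\pm$ is the sum of the components $(p(z_s)+t)\delta_x$, $\ 2|W|+W$, and $(r-\tau^\pm)\delta_{x_0}$. Using (2), each is at least half the corresponding component of $P^*$. So $P^\pm$ is a probability distribution with $P^\pm\ge P^*/2$, that is, a Huber model with weight $1/2$.

*Step 3: the previews.* Condition on $\mathcal R$ with $r\ge1/2$, and put $\lambda=2k/L\ge2m$. Give the buyer a sample of size $\mathrm{Poi}(\lambda)$, labelled by component. This simulates a preview except with probability at most $4/\lambda$.

Replace the count of the last component by an independent $\mathrm{Poi}(\lambda r)$ variable. The expected cost in total variation is at most $\sqrt{2\lambda}\,\mathbb E|\tau^\pm|\le\sqrt{2\lambda v}\le\kappa$. Ignoring the redefinition in Step 2 costs a further $16v$. The counts are now independent given $\mathcal R$, and only the slot counts depend on the sign.

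A slot count is Poisson with random mean $\mu=\lambda(p(z_s)+t)$. Put $\mu_0=\lambda(p(z_s)+\beta)$. By (2), $(\mu-\mu_0)^2/\mu_0\le4\lambda b=L/4$. The likelihood ratios $f_\mu=d\mathrm{Poi}(\mu)/d\mathrm{Poi}(\mu_0)$ satisfy
$$\mathbb E_{\mu_0}f_\mu f_{\mu'}=\exp\big((\mu-\mu_0)(\mu'-\mu_0)/\mu_0\big).$$
Expanding the exponential and using the matched moments gives
$$\Big\|\int f_\mu\,d(\pi^+-\pi^-)\Big\|_{L^2}^2\le4\sum_{i>L}\frac{(L/4)^i}{i!}\le4\sum_{i>L}(e/4)^i\le16k^{-4}.$$
Each slot therefore contributes at most $2k^{-2}$ in total variation, and the expected number of slots is at most $6k$. For large $k$, all these costs sum to less than $0.05$.

*Step 4: the values.* By Lemma 2(b) and Chebyshev's inequality, $|\|Z^\pm\|-N(\nu_\pm)|<20K\sqrt v$ except with probability at most $1/400$ for each sign. Apply Lemma 1 with $\Delta=N(\nu_+)-AN(\nu_-)-40AK\sqrt v$. If this is negative, there is nothing to prove. ∎

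**Lemma 5 (growth of the profile).**

(a) For every integer $T\ge1$,
$$H(k)\le H(k/4^T)+6\sqrt\varepsilon\,H(k)+CT\varepsilon^{-2}\sqrt k\,\mathcal V_1(m).$$

(b) For $0<j\le k$ and $R\ge1$,
$$H(j)\le A(1+6\sqrt\varepsilon)\,H(j/R)+CA\varepsilon^{-1}\sqrt{Rk}\,\mathcal V_A(m).$$

*Proof of (a).* Put $a=\kappa/\sqrt k$ and $z_s=2^s\kappa/k$. Take a symmetric $\nu$ with $v(\nu)\le a^2$ and sizes at least $z_0=a/\sqrt k$. Write
$$\nu=\sum_{y,x}\omega(y,x)\,e_y\otimes\delta_x,\qquad\sum_{y,x}\omega(y,x)\le a^2.$$
Let $\nu'$ be obtained by replacing $e_y$ with $e_{z_T}$ whenever $y<z_T$.

*The chain.* If $z_{r-1}\le y<z_r$ with $r\le T$, put $\zeta_{r-1}(y)=e_y$ and $\zeta_s(y)=e_{z_s}+J_{y,z_s}$ for $r\le s\le T$. Each $e_y-\zeta_s(y)$ is balanced. Hence so is
$$\eta_s=\sum_{y<z_s}\sum_x\omega(y,x)\big(\zeta_{s-1}(y)-\zeta_s(y)\big)\otimes\delta_x .$$
This measure is supported on $I(z_s)\times\mathcal X$, has sizes at least $z_{s-1}$, and satisfies $v(\eta_s)\le4a^2$. Telescoping gives
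$$\sum_{s=1}^T\eta_s=\nu-\nu'-J,\qquad J=\sum_{y<z_T}\sum_x\omega(y,x)\,J_{y,z_T}\otimes\delta_x,\qquad v(J)\le8\varepsilon a^2.$$
Only the last correction survives, so the bound on $v(J)$ does not depend on $T$.

*Moving in small steps.* Put $n=\lceil T/\varepsilon^2\rceil$ and $\nu_{\rm bg}=n^{-1}\sum_s|\eta_s|$, so that $v(\nu_{\rm bg})\le4\varepsilon^2a^2$. For $0\le i\le n$, define
$$\nu_i=\nu_{\rm bg}+(1-i/n)(\nu+J^-)+(i/n)(\nu'+J^+).$$
For $i<n$, the measure $\xi_i=\nu_i-n^{-1}\sum_s\eta_s^+$ is nonnegative, and $\nu_{i+1}=\xi_i+n^{-1}\sum_s\eta_s^-$.

We check (3) for the changes $\eta_s/n$. We have $v(\nu_i)\le3a^2$ and $\int|t|\,d\nu_i\le3a^2/z_0=3\kappa$. Since $\operatorname{mass}(\eta_s)\le4a^2/z_{s-1}^2$,
$$\frac1n\sum_sp(z_s)\operatorname{mass}(\eta_s)\le\frac{1024\,\kappa^2T}{\varepsilon^2n}\le\kappa,\qquad\frac1n\sum_s\operatorname{mass}(\eta_s)\le6k.$$
Applying Lemma 4 a total of $n$ times, with $A=1$, gives
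$$N(\nu)\le N(\nu_0)\le N(\nu')+N(\nu_{\rm bg}+J^+)+n\big(\mathcal V_1(m)+70Ka\big).$$
By Lemma 2(c), $N(\nu')\le aH(k/4^T)$. Also $v(\nu_{\rm bg}+J^+)\le9\varepsilon a^2$, so $N(\nu_{\rm bg}+J^+)\le6\sqrt\varepsilon\,aH(k)$. Take the supremum over $\nu$, divide by $a$, and use (1).

*Proof of (b).* Put $a=\varepsilon\sqrt\kappa/(16\sqrt{Rk})$ and $z=a\sqrt{R/j}$, so that $z\ge\varepsilon^2/(16k)$. Take a symmetric $\nu$ with $v(\nu)\le a^2$ and sizes at least $a/\sqrt j$. Replace each $e_y$ with $y<z$ by $e_z$ to obtain $\nu'$. Sum the corrections $J_{y,z}$ as above to obtain $J$.

Then $\eta=\nu-\nu'-J$ is balanced and supported on $I(z)\times\mathcal X$. It satisfies $\operatorname{mass}(\eta)\le4j$, and $4j\,p(z)=\kappa$. Put $\nu_+=\nu+J^-$, $\nu_-=\nu'+J^+$ and $\xi=\min(\nu_+,\nu_-)$. Since $v(\nu_+)\le2a^2$ and $\int|t|\,d\nu_+\le2a\sqrt j\le\kappa$, condition (3) holds.

Both $\nu'$ and $J^+$ have sizes at least $z$, so Lemma 2(c) gives $N(\nu_-)\le(1+6\sqrt\varepsilon)aH(j/R)$. Apply Lemma 4 and finish as in (a). ∎

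From now on, put $k_*=25m\log m$. For large $m$, every $k\in[k_*,m^2]$ is admissible in Lemma 5. For bounded $m$, part (a) of either theorem follows from $\mathcal E\le K$ and (1). We therefore assume that $m$ is large.

### A.3 For Sec. 4.1

**Proof of Theorem 1(a).** Put $\bar M=m\log^3m$ and $k_i=\bar M/4^i$. Choose $i_*$ with $k_*\le k_{i_*}<4k_*$.

For $i<i_*$, apply Lemma 5(a) at $k_i$ with $T=1$ and $\varepsilon=10^{-5}2^{-i/4}$. At $k_{i_*}$, apply it with $T=\lceil\log_4k_{i_*}\rceil$ and $\varepsilon=10^{-5}$. The coefficients $6\sqrt\varepsilon$ sum to less than $1/2$. Adding the inequalities and using the monotonicity of $H$ gives
$$H(\bar M)\le H(1)+\tfrac12H(\bar M)+C\,\mathcal V_1(m)\Big(\sqrt{\bar M}\sum_{i\ge0}2^{-i/2}+\sqrt{k_*}\log m\Big).$$
By Lemma 2(d) and (1), $H(\bar M)\le C\sqrt{\bar M}\,\mathcal V_1(m)$. Finally, $\mathcal E(M)\le8H(\bar M)/\sqrt M$ for $M\le\bar M$. ∎

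**Useful lemmas for the construction.**

**Lemma 6.** Let $d$ be even and $M\ge d$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that depends monotonically on the absolute values of the coordinates. Every estimator of a distribution on $[d]$ from $M$ samples has worst-case expected error at least $\|\mathbf 1\|/(20\sqrt{dM})$.

*Proof.* Pair the points. Give the two points of pair $i$ the masses $1/d\pm\sigma_i\delta$, with random signs $\sigma_i$ and $\delta=1/(10\sqrt{dM})$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $0.09$, hence by total variation less than $1/2$. So every coordinate has expected absolute error at least $\delta/2$. Apply Jensen's inequality to the vector of absolute errors. ∎

Let $Y$ have density proportional to $(\sin(y/4)/y)^4$. Its characteristic function $\chi$ vanishes outside $[-1,1]$, and $\mathbb E|Y|<\infty$. For $s>0$, define
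$$\psi_s(x)=\mathbb E|x-sY|-s\,\mathbb E|Y|=\frac2\pi\int_0^{1/s}\chi(s\omega)\,\frac{1-\cos\omega x}{\omega^2}\,d\omega .$$
The equality follows from $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$.

The function $\psi_1$ is even and convex, vanishes at zero, and has second derivative twice the density of $Y$. Also $\psi_s(x)=s\psi_1(x/s)$. Consequently $\psi_s$ is nonincreasing in $s$, and
$$|x|-Cs\le\psi_s(x)\le\min(|x|,Cx^2/s),\qquad\psi_s(x)\ge cx^2/s\ \text{ if }|x|\le s.\tag{4}$$
Put
$$\Psi_u(x)=\int_0^1\log(1/s)\,\psi_{\max(s,u)}(x)\,ds,\qquad\Psi=\Psi_0.$$

**Lemma 7.** With $\bar x=\min(|x|,1)$,
$$\Psi(x)\ge c\,\bar x^2\log^2(e/\bar x),\qquad0\le\Psi(x)-\Psi_u(x)\le C_1u\sqrt{\Psi(x)}.$$

*Proof.* For $0<|x|\le1$, (4) gives both $\Psi(x)\ge cx^2\int_{|x|}^1s^{-1}\log(1/s)\,ds$ and $\Psi(x)\ge\psi_1(x)\ge cx^2$. For $|x|>1$ we have $\Psi(x)\ge\Psi(1)$. This proves the first claim.

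For $s\le u$, (4) gives $0\le\psi_s-\psi_u\le\min(Cu,\psi_s)$. There are three cases.

- If $u\ge1$, then $\Psi-\Psi_u\le\min(Cu,\Psi)\le Cu\sqrt\Psi$.
- If $u<1$ and $|x|\ge u$, then $\Psi-\Psi_u\le Cu^2\log(e/u)\le Cu\,\bar x\log(e/\bar x)$.
- If $|x|<u<1$, use $\min(Cu,Cx^2/s)\le C|x|\sqrt{u/s}$. Integrating gives $\Psi-\Psi_u\le Cu|x|\log(e/u)\le Cu|x|\log(e/|x|)$.

The first claim completes the last two cases. ∎

**Proof of Theorem 1(b).** Put $\ell=\log m$, $d=2\lceil\sqrt m\rceil$ and $S=m^{1/4}$. Define the Orlicz norm
$$\|\theta\|=\inf\Big\{\tau>0:\ \sum_{j=1}^d\Psi(\theta_j/\tau)\le S\Big\}.$$

*Step 1: learning.* The number $x=1/\|\mathbf 1\|$ satisfies $\Psi(x)=S/d\le m^{-1/4}$. Lemma 7 gives first $x\le Cm^{-1/8}$ and then $x^2\ell^2\le CS/d$. By Lemma 6, the learning error is at least $c\ell/\sqrt{SM}$. It remains to prove
$$\mathcal V_1(m)\le C/\sqrt{Sm\ell}.\tag{5}$$

*Step 2: smoothing widths.* Write $p,q$ for the mass functions of $P,P^*$, and put $\theta=p-q$. Use half the preview to form empirical frequencies $\hat p_j$, and put $\bar p_j=2\hat p_j+1/d$. Then $\sum_j\bar p_j=3$. By Chernoff's bound, $p_j\le\bar p_j$ for all $j$ with probability $1-o(1)$. Condition on such a first half.

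Except with probability $o(1)$, the second half simulates independent counts $X_j\sim\mathrm{Poi}(\lambda p_j)$, where $\lambda=m/4$. We work with these counts. Put
$$u_j^2=\frac{8\bar p_j}{\lambda\ell},\qquad\sigma^2=\sum_ju_j^2=\frac{96}{m\ell}.$$

*Step 3: unbiased estimates.* Since $\mathbb E(1+i\omega/\lambda)^{X_j}=e^{i\omega p_j}$, the statistic
$$\hat\psi_{s,j}=\frac2\pi\int_0^{1/s}\chi(s\omega)\,\frac{1-\operatorname{Re}\big[(1+i\omega/\lambda)^{X_j}e^{-i\omega q_j}\big]}{\omega^2}\,d\omega$$
is unbiased for $\psi_s(\theta_j)$.

Let $s\ge u_j$ and $\gamma_j=(\lambda u_j)^{-2}$. Then $\gamma_j\le1$, $\ 1/s\le m$ and $\lambda p_j\gamma_j\le\ell/8$. Increasing $X_j$ by one changes the real part above by $\omega/\lambda$ times the imaginary part, up to sign. That imaginary part has absolute value at most
$$(1+\gamma_j)^{X_j/2}\min\{1,\ \omega(X_j/\lambda+1)\}.$$
So $\hat\psi_{s,j}$ changes by at most $C\lambda^{-1}(1+\gamma_j)^{X_j/2}(X_j/\lambda+\ell)$.

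For $X'\sim\mathrm{Poi}(\lambda p_j(1+\gamma_j))$, we have $\mathbb E[(1+\gamma_j)^{X_j}g(X_j)]=e^{\lambda p_j\gamma_j}\,\mathbb Eg(X')$. The Poincaré inequality therefore gives
$$\operatorname{Var}\hat\psi_{s,j}\le Cp_j\,m^{-7/8}\ell^2.$$

*Step 4: the Orlicz sum.* For $\tau>0$, put
$$U(\tau)=\sum_j\Psi(\theta_j/\tau),\qquad\widehat U(\tau)=\frac1\tau\sum_j\int_0^1\log(1/s)\,\hat\psi_{\max(s\tau,u_j),j}\,ds.$$
Then $\mathbb E\widehat U(\tau)=\sum_j\Psi_{u_j/\tau}(\theta_j/\tau)$. Lemma 7 with Cauchy–Schwarz bounds the bias, and independence with Minkowski's inequality bounds the variance:
$$0\le U-\mathbb E\widehat U\le C_1\frac\sigma\tau\sqrt U,\qquad\operatorname{Var}(\tau\widehat U)\le v_m:=Cm^{-7/8}\ell^2.$$

*Step 5: the norm.* Estimate $\|\theta\|$ by $\widehat\Theta=\int_0^\infty\mathbf 1\{\widehat U(\tau)>S\}\,d\tau$. Put $\delta=C_1\sigma/\sqrt S$. By convexity, $\tau U(\tau)$ is nonincreasing. Hence, for $\tau\ge\|\theta\|+4\delta$,
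$$\tau\,\mathbb E\widehat U-\tau S\le-S(\tau-\|\theta\|).$$
For $2\delta\le\tau\le\|\theta\|-4\delta$, we have $U\ge S$, so $\mathbb E\widehat U\ge U(1-\delta/\tau)$. Thus
$$\tau\,\mathbb E\widehat U-\tau S\ge S\big[(\|\theta\|-\tau)(1-\delta/\tau)-\delta\big]\ge S(\|\theta\|-\tau)/4.$$
In both ranges, Chebyshev's inequality shows that the indicator differs from $\mathbf 1\{\tau<\|\theta\|\}$ with probability at most $16v_m/(S^2(\tau-\|\theta\|)^2)$. The remaining values of $\tau$ have total length at most $10\delta$. Since $S^2\delta^2\asymp m^{-3/4}/\ell$,
$$\mathbb E\big|\widehat\Theta-\|\theta\|\big|\le10\delta+\frac{8v_m}{S^2\delta}\le11\delta .$$
By Markov's inequality, naming the vendor with the smaller estimate is $(1,220\delta)$-correct. This proves (5). ∎

### A.4 For Sec. 4.2

**Proof of Theorem 2(a).** Write $\mathcal V=\mathcal V_A(m)$.

*Scales below $k_*$.* Put $\varepsilon=1/\log m$, $A_1=A(1+6\sqrt\varepsilon)$ and $n=\lceil\sqrt{\log k_*/\log A_1}\rceil$. Starting at $j=k_*$, apply Lemma 5(b) repeatedly with $k=k_*$ and ratios $R_i=A_1^{2(n-i)}$ for $0\le i<n$. Their product is $A_1^{n(n+1)}\ge k_*$, and $A_1^i\sqrt{R_i}=A_1^n$. Using $H(1)\le2K$ and (1), we obtain
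$$H(k_*)\le G\sqrt{k_*}\,\mathcal V,\qquad G=C_A\,nA_1^n\log m .$$
Here $\log G=\sqrt{\log A\log m}+O_A(\log\log m)$.

*Scales above $k_*$.* Put $B=2A$. Let $n'$ be the least positive integer with $B^{n'^2-n'}\ge G$, and put $M=k_*B^{2n'^2}$. Then
$$\log(M/m)=2\sqrt{\log A\log m}+O_A(\log^{1/4}m),$$
so $M\le m^2$ for large $m$. For $0\le i<n'$, apply Lemma 5(b) with $j=k=MB^{-2i^2}$, $R=B^{4i+2}$ and $\varepsilon=10^{-2}$. This gives
$$H(M)\le B^{n'}H(k_*)+C_A\sqrt M\,\mathcal V\sum_{i\ge0}B^{3i+1-i^2}\le C_A\sqrt M\,\mathcal V.$$
Lemma 2(d) and the monotonicity of $\mathcal E$ finish the proof. ∎

**Proof of Theorem 2(b).** Choose $a$ with $(1-\eta)^2\log A<a<\log A$. Put $d=2\lfloor m/2\rfloor$ and $h(s)=\exp\sqrt{a\log s}$. On $\mathbb R^d$, define
$$\Phi_s(\theta)=\max\{\langle f,\theta\rangle:\ \|f\|_2\le1,\ \|f\|_\infty\le s^{-1/2}\},\qquad\|\theta\|=\sup_{1\le s\le d}h(s)\Phi_s(\theta).$$
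Since $\|\mathbf 1\|\ge h(d)\sqrt d$, Lemma 6 bounds the learning error below by $c\,h(d)/\sqrt M$. It suffices to show that $\mathcal V_A(m)=\widetilde O(m^{-1/2})$. Here $\widetilde O$ hides fixed powers of $\ell=\log m$ and constants depending on $a$ and $A$. The estimates below hold simultaneously with probability $1-o(1)$, uniformly in $P$ and $P^*$.

*Step 1: large coordinates.* With $\theta=p-q$ as before, put $w_j=q_j+1/m$ and $u_j=\ell^2\sqrt{w_j/m}$. Form $\hat\theta=\hat p-q$ from half the preview. Binomial tail bounds give, for all $j$,
$$|\hat\theta_j-\theta_j|\le C\big(\sqrt{p_j\ell/m}+\ell/m\big)\le C\ell^{-1/2}(|\theta_j|+u_j).$$
Let $\mathcal B=\{j:|\hat\theta_j|>u_j\}$. On $\mathcal B$ we have $|\hat\theta_j|=(1+o(1))|\theta_j|$. Outside $\mathcal B$ we have $|\theta_j|\le2u_j$.

*Step 2: small coordinates.* Split the complement of $\mathcal B$ into the $O(\ell)$ groups
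$$\mathcal G_r=\{j\notin\mathcal B:\ 2^{-r}<w_j\le2^{1-r}\}.$$
Since $\sum_jw_j\le2$, we have $|\mathcal G_r|\le n_r:=2^{r+1}$. For $j\in\mathcal G_r$,
$$|\theta_j|\le4\ell^2/\sqrt{n_rm},\qquad p_j=\widetilde O(1/n_r).\tag{6}$$

Put $y_r=\|\theta_{\mathcal G_r}\|_2$. From the second half of the preview, obtain Poisson counts $X_j$ with $\lambda=m/4$ as before. The statistic $\lambda^{-2}\sum_{j\in\mathcal G_r}[(X_j-\lambda q_j)^2-X_j]$ has mean $y_r^2$ and variance
$$\sum_{j\in\mathcal G_r}\big(2p_j^2/\lambda^2+4p_j\theta_j^2/\lambda\big)=\widetilde O\big(1/(n_rm^2)\big).$$
Let $\hat y_r$ be the square root of its positive part. By Chebyshev's inequality and a union bound, $|\hat y_r-y_r|=\widetilde O(n_r^{-1/4}m^{-1/2})$ for all $r$.

*Step 3: an estimable relaxation.* Let $\widetilde\Phi_s$ be the maximum of $\sum_rg_ry_r+\sum_{j\in\mathcal B}f_j|\theta_j|$ subject to
$$\sum_rg_r^2+\sum_{j\in\mathcal B}f_j^2\le1,\qquad0\le g_r\le\sqrt{n_r/s},\qquad0\le f_j\le s^{-1/2}.$$
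For $1\le R\le s$, we claim
$$\Phi_s(\theta)\le\widetilde\Phi_s\le\Phi_{s/R}(\theta)+\widetilde O\big((Rm)^{-1/2}\big).\tag{7}$$
The first inequality is Cauchy–Schwarz within each group. For the second, discard the groups with $y_r<4\ell^2/\sqrt{Rm}$, which costs the stated error. On the other groups put $f_j=g_r\theta_j/y_r$. By (6), $|f_j|\le\sqrt{R/s}$. Giving the coordinates in $\mathcal B$ the signs of $\theta_j$ then produces a feasible vector for $\Phi_{s/R}$.

Let $\widehat\Phi_s$ be the same maximum with $\hat y_r$ and $|\hat\theta_j|$ substituted. Since $g_rn_r^{-1/4}\le s^{-1/4}$ for feasible $g$,
$$|\widehat\Phi_s-\widetilde\Phi_s|\le o(1)\,\widetilde\Phi_s+\widetilde O(s^{-1/4}m^{-1/2}).\tag{8}$$

*Step 4: the norm.* Choose $A'$ with $e^a<A'<A$. As $s\to\infty$, we have $h(s)/h(s/h(s)^2)\to e^a$. So there is a constant $s_0$ such that, for $s\ge s_0$,
$$h(s)\le s^{1/4},\qquad h(s)\le A'\,h\big(s/h(s)^2\big).$$
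For these $s$, use (7) with $R=h(s)^2$, together with (8). For $s<s_0$, redefine $\widehat\Phi_s=\Phi_s(\hat\theta)$. Its error is at most $\|\hat\theta-\theta\|_2=\widetilde O(m^{-1/2})$.

The estimate $\widehat\Theta=\sup_sh(s)\widehat\Phi_s$ therefore satisfies
$$(1-o(1))\|\theta\|-\widetilde O(m^{-1/2})\le\widehat\Theta\le(A'+o(1))\|\theta\|+\widetilde O(m^{-1/2}).$$
Since $A'<A$, naming the vendor with the smaller estimate is $(A,\widetilde O(m^{-1/2}))$-correct for large $m$. ∎

### A.5 For Sec. 4.3

**Proof of Proposition 1.** We first show that $H(j)\le C\sqrt j\,\mathcal E(j)$ for integers $j\ge1$. Let
$$\rho(n)=\sup_{x_1,\dots,x_n}\mathbb E\Big\|\sum_i\sigma_i\phi(x_i)\Big\|.$$
This is nondecreasing and subadditive, so $\rho(n)\le(1+n/j)\rho(j)$.

Take $\nu$ as in the definition of $H(j)$, and condition on the sizes and positions of its jumps. Their signs remain independent and uniform. Replace a jump of size $|t_i|$ by $n_i=\lceil jt_i^2\rceil\le2jt_i^2$ independent signs at the same position. The facts on random signs in App. A.1 bound the conditional expected norm of $Z_\nu$ by $\sqrt{2/j}\,\rho(\sum_in_i)$. Since $\mathbb E\sum_in_i\le2j$, we get $H(j)\le C\rho(j)/\sqrt j$.

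Next, draw $X_1,\dots,X_j$ uniformly from a list $x_1,\dots,x_j$. Each index appears exactly once with probability at least $1/e$. By Jensen's inequality and symmetrization,
$$\mathbb E\Big\|\sum_i\sigma_i\phi(x_i)\Big\|\le e\,\mathbb E\Big\|\sum_i\sigma_i\phi(X_i)\Big\|\le e\big(2j\,\mathcal E(j)+K\sqrt j\big).$$
Uniform two-point distributions give $K\le C\sqrt j\,\mathcal E(j)$. Thus $\rho(j)\le Cj\,\mathcal E(j)$, which proves the claim.

Together with Lemma 2(d), the hypothesis now gives $H(j)\asymp j^{1/2-\gamma}$ for $j\ge1$. Choose a constant $R$ such that $2A\,H(k_*/R)\le H(k_*)/2$ for all large $m$. Lemma 5(b), with $j=k=k_*$ and $\varepsilon=10^{-2}$, yields $H(k_*)\le CA\sqrt{Rk_*}\,\mathcal V_A(m)$. Hence $\mathcal V_A(m)\ge c'(m\log m)^{-\gamma}$. ∎
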